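# On the Higher-Order Components of Wasserstein Geodesic PCA: Two Gaussians Can Have Infinitely Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic PCA (GPCA) summarizes a set of probability measures by a sequence of orthogonal Wasserstein geodesics. We study the variance $e_k$ explained by the $k$-th geodesic, defined as the decrease in mean squared residual relative to the point where the components cross. For two points of a Hilbert space, $e_k=0$ for all $k\ge2$. For every $d\ge 2$, we exhibit two Gaussian distributions on $\mathbb R^d$ for which exact GPCA has components of all orders and $e_k\asymp k^{-2/d}$, so that the explained variances have an infinite sum. No slower decay is possible when the crossing measure has a regular, positive, rapidly decaying density and the Monge maps to the data grow polynomially. When GPCA is restricted to Gaussian geodesics and $d\ge4$, two diagonal covariance matrices of bounded condition number can have order $d^2$ components that each explain a fixed fraction of the variance. Finally, if the components may cross near a degenerate end of the first one, the second can fit two nearly standard Gaussians almost perfectly.

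## 1 Introduction

This paper asks how much of Principal Component Analysis (PCA) survives in the Wasserstein space beyond the first component. Given probability measures $\nu_1,\dots,\nu_n$ on $\mathbb R^d$, *Geodesic PCA* (GPCA) takes as first component a geodesic $\gamma$ that minimizes

$$\operatorname{cost}(\gamma)=\frac1n\sum_{i=1}^n\inf_s W_2^2(\gamma(s),\nu_i).\tag{1}$$

The second component minimizes (1) among the geodesics that cross the first orthogonally. Each later one minimizes (1) among the geodesics through the same crossing point $\mu$ that are orthogonal to all earlier components. Vesseron et al. (2026) gave algorithms for this exact problem, for centered Gaussian distributions and for absolutely continuous (a.c.) measures.

We measure the importance of the $k$-th component $\gamma_k$ by its *explained variance*

$$e_k=V(\mu)-\operatorname{cost}(\gamma_k),\qquad V(\mu)=\frac1n\sum_{i=1}^nW_2^2(\mu,\nu_i),\tag{2}$$

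and we write $V_0=\min V$ for the variance of the data. In a Hilbert space, $\mu$ is the mean and the $e_k$ are the eigenvalues of the covariance operator. At most $n-1$ of them are nonzero, and they sum to $V_0$. The eigenvalues of *Tangent PCA* (TPCA), which linearizes the Wasserstein space at the barycenter, have the same two properties. We show that exact GPCA loses both, and we determine the order of the failure.

**Related works.** The definition of GPCA above comes from Huckemann & Ziezold (2006) and Huckemann et al. (2010), who already note that variance does not decompose on a curved space as it does in a flat one. The Wasserstein space of the real line is a convex subset of a Hilbert space (Bigot et al., 2017), and the effects studied here do not occur in it. In higher dimension, Wang et al. (2013) use TPCA, whose statistical convergence is studied by Xu et al. (2026), and Seguy & Cuturi (2015) fit orthogonal generalized geodesics based at the barycenter.

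The closest work is Vesseron et al. (2026). They quantify the distortion of the linearized distance between $2\times2$ covariance matrices with equal spectra, and they find numerically that GPCA and TPCA mostly agree away from singular covariances. To our knowledge, no earlier work gives a decay rate for the $e_k$ or shows that finitely many measures can have infinitely many nontrivial components.

Our starting point is the known non-convexity of $W_2^2(\cdot,\nu)$ along geodesics (Ambrosio et al., 2008, Section 9.1). Le Gouic et al. (2023) control this effect through the Hessian of the Brenier potential, and we recall their bound in Proposition 1. Our last example is related to the non-uniqueness of geodesics between singular covariance matrices (Thanwerdas & Pennec, 2022).

**Main contributions.** For GPCA restricted to Gaussian geodesics in dimension $d\ge4$, we give two diagonal covariance matrices, with condition number independent of $d$, such that $\sum_ke_k$ is of order $d^2V(\mu)$. This order is the largest possible (Theorem 1).

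For unrestricted GPCA in dimension $d\ge2$, we prove two matching bounds.

- We have $e_k\ge ck^{-2/d}$ if, at a single point, the Jacobian of one Monge map from $\mu$ to the data has eigenvalues $\alpha,\beta$ with $\sqrt\beta-\sqrt\alpha>1$. Regularity of the map and of the density of $\mu$ is needed only near that point (Theorem 2).
- We have $e_k\le Ck^{-2/d}$ if $\mu$ has a regular, positive, rapidly decaying density and the Monge maps grow polynomially. The maps may be discontinuous (Theorem 3).

For an explicit pair of Gaussians, we prove that all components exist and that both bounds apply (Theorem 4). We also show that two Gaussians arbitrarily close to the standard one can be fitted almost perfectly by any number of orthogonal geodesics, which cross near a degenerate end of the first component (Theorem 5).

**Organization of the paper.** Section 2 fixes the definitions. Section 3 treats Gaussian GPCA and Section 4 the general problem. Section 5 contains the two examples, and Section 6 discusses what remains open. The proofs are in the appendices.

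## 2 Background

**Geodesics through an a.c. measure.** All measures have finite second moments. For an a.c. measure $\mu$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu;\mathbb R^d)$. By Brenier (1991), every $\nu$ equals $T_\#\mu$ for a $\mu$-a.e. unique gradient $T=\nabla\psi$ of a convex function, called the Monge map, and $W_2(\mu,\nu)=\|T-\mathrm{id}\|$. Let

$$\mathcal C_\mu=\{v\in L^2(\mu;\mathbb R^d):\ \mathrm{id}+v\text{ is the gradient of a convex function}\}.$$

A *direction* is a unit vector $u$ such that the interval $I_u=\{s:su\in\mathcal C_\mu\}$ is not reduced to $\{0\}$. It defines the geodesic $s\in I_u\mapsto(\mathrm{id}+su)_\#\mu$. Two such geodesics are orthogonal when their directions are.

This is the parametrization of Vesseron et al. (2026), except that we drop smoothness and keep the endpoints, in order to obtain minimizers. Our lower bounds use only smooth directions, at times when $\mathrm{id}+su$ is a diffeomorphism. Our upper bound holds for every orthonormal family of directions.

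**Explained variance.** Define the gain of a displacement $v$ and the variance explained by a direction $u$ as

$$G_\nu(v)=W_2^2(\mu,\nu)-W_2^2((\mathrm{id}+v)_\#\mu,\nu),\qquad \mathcal E_\mu(u)=\frac1n\sum_{i=1}^n\sup_{s\in I_u}G_{\nu_i}(su).$$

Each supremum is nonnegative, and the geodesic with direction $u$ has cost $V(\mu)-\mathcal E_\mu(u)$.

We extend the first component as far as possible. The second component minimizes $V(\mu)-\mathcal E_\mu(u_2)$ over the a.c. points $\mu$ of the first component and the directions $u_2$ orthogonal to its unit velocity $u_1$ at $\mu$. For $k\ge3$, the direction $u_k$ maximizes $\mathcal E_\mu$ under the constraint $u_k\perp u_1,\dots,u_{k-1}$. Thus $e_k=\mathcal E_\mu(u_k)$ and $e_2\ge e_3\ge\cdots$.

In *Gaussian GPCA*, the measures are centered Gaussians and the directions are restricted to symmetric linear maps. In the *barycentric variant* of either problem, $\mu$ is required to be the barycenter, so that $V(\mu)=V_0$.

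**The linearization defect.** With $\ell=T-\mathrm{id}$, we have

$$G_\nu(v)=2\langle v,\ell\rangle-\|v\|^2+R_\nu(v),\qquad R_\nu(v)=\|v-\ell\|^2-W_2^2((\mathrm{id}+v)_\#\mu,\nu)\ge0.\tag{3}$$

TPCA neglects $R_\nu$, which vanishes on $\mathcal C_\mu$ when $d=1$. When this term is small, Bessel's inequality survives up to a constant.

**Proposition 1** (after Le Gouic et al., 2023). *If $\psi$ is $C^2$ and $0\preceq\alpha I\preceq\nabla^2\psi\preceq\beta I$ on $\mathbb R^d$, then $R_\nu(v)\le(\beta-\alpha)\|v\|^2$ for all $v\in\mathcal C_\mu$. If the potentials of all the data satisfy these bounds with $\beta-\alpha<1$, then $\sum_ke_k\le V(\mu)/(1-\beta+\alpha)$.*

**Symmetric Gaussian pairs.** Let $P$ be a positive diagonal matrix of size at most $d/2$, and let $\tau\in(0,1)$. We will use the two data points $\nu_\pm$ given by

$$L_t=\operatorname{diag}\big((1+t)P,\,(1-t)P,\,I\big),\qquad\mu_t=\mathcal N(0,L_t^2),\qquad\nu_\pm=\mu_{\pm\tau}.\tag{4}$$

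The identity block fills the remaining coordinates, if there are any. The barycenter is $\mu_0$, and $V(\mu_t)=2(\tau^2+t^2)\operatorname{tr}P^2$.

**Lemma 1.** *For the data (4), the first component is $(\mu_t)_{|t|\le1}$ and has cost zero. The problem defining each later component has a minimizer, whichever earlier minimizers were chosen. The crossing point is $\mu_t$ with $|t|\le(1+\tau)/2$. This holds for GPCA, for Gaussian GPCA up to order $d(d+1)/2$, and for their barycentric variants.*

## 3 Higher-order components for centered Gaussian distributions

Gaussian GPCA has $d(d+1)/2$ components, and each explains at most $V(\mu)$. Hence

$$\sum_ke_k\le\frac{d(d+1)}2\,V(\mu).\tag{5}$$

This bound uses orthogonality only to count the components. Nevertheless, its order cannot be improved, even for two commuting matrices whose eigenvalues stay in a fixed compact subset of $(0,\infty)$.

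**Theorem 1.** *Let $d\ge4$ and $m=\lfloor d/4\rfloor$. Take the data (4) with $P=\operatorname{diag}(I_m,2I_m)$ and $\tau=0.9$, whose covariance eigenvalues lie in $[0.01,14.44]$. Every solution of Gaussian GPCA, or of its barycentric variant, satisfies $V(\mu)\le3V_0$ and*

$$e_k\ge\frac{V_0}{648}\Big(1-\frac{\sqrt{k-2}}m\Big),\qquad2\le k\le m^2+1.$$

*In particular, $\sum_ke_k\ge c\,d^2\,V(\mu)$ for an absolute constant $c>0$.*

The proof correlates a block of coordinates that must expand with a block that must contract. Such a correlation is described by an $m\times m$ matrix, and its gain depends only on the singular values of that matrix. Orthogonality to the earlier components imposes linear constraints, and order $m^2$ constraints are needed before most singular values are forced to be small. We have not optimized the constants.

## 4 Higher-order components for a.c. probability measures

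In this section $d\ge2$, the crossing point $\mu$ has density $\rho$, and $T_i=\nabla\psi_i$ is the Monge map from $\mu$ to $\nu_i$. Constants may depend on $\mu$ and on the data, but not on $k$.

**A lower bound.** A condition at one point is enough to produce infinitely many components.

**Theorem 2.** *Suppose that, near some point $x_0$, the density $\rho$ is positive and $C^2$ and one of the potentials $\psi_i$ is $C^2$. Suppose that $\nabla^2\psi_i(x_0)$ has eigenvalues $\alpha,\beta$ with*

$$\sqrt\beta-\sqrt\alpha>1.\tag{6}$$

*Then there is $c>0$ with the following property. For every $k\ge1$ and all $u_1,\dots,u_k\in L^2(\mu;\mathbb R^d)$, some direction $u\perp u_1,\dots,u_k$, which is the gradient of a function in $C_c^\infty(\mathbb R^d)$, satisfies $\mathcal E_\mu(u)\ge ck^{-2/d}$.*

Under (6), a suitably oriented ripple in the density near $x_0$ brings $\mu$ closer to $\nu_i$ at second order. A ripple of wavelength $h$ can move mass by order $h$ while remaining a geodesic, and it gains order $h^2$. There are order $h^{-d}$ independent ripples, so $k$ constraints leave room for one with $h\asymp k^{-1/d}$.

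**A matching upper bound.** We use the following assumption.

**(H)** The density $\rho$ is positive and $C^1$ on $\mathbb R^d$, and it decays faster than every power of $|x|$. For some $C$ and $p\ge1$, the quantities $|\nabla\log\rho(x)|$ and $|T_i(x)|$, $1\le i\le n$, are at most $C(1+|x|)^p$ almost everywhere.

For example, (H) holds if $\mu$ is a non-degenerate Gaussian and each $\nu_i$ is Gaussian or compactly supported, possibly discrete.

**Theorem 3.** *Under (H), there is $C$ such that all orthonormal directions $u_1,\dots,u_k$ satisfy*

$$\min_{1\le j\le k}\mathcal E_\mu(u_j)\le Ck^{-2/d}.$$

The proof uses the monotonicity of $\mathrm{id}+v$. A displacement of size $h$ at one point forces a comparable displacement on a nearby ball of radius comparable to $h$, and few orthogonal fields can do this at the same place.

## 5 Examples

### 5.1 Two Gaussians with the same eigenvalues

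For the following data, the hypotheses of Section 4 hold at the crossing point that GPCA selects.

**Theorem 4.** *Let $d\ge2$, $\sqrt3/2<\tau<1$ and*

$$\nu_\pm=\mathcal N\Big(0,\operatorname{diag}\big((1\pm\tau)^2,(1\mp\tau)^2,1,\dots,1\big)\Big).$$

*GPCA has components of all orders, and the first has cost zero. For every choice of minimizers, there are $c,C>0$ such that*

$$ck^{-2/d}\le e_k\le Ck^{-2/d}\qquad\text{for all }k\ge2.$$

*Hence $\sum_{k\le K}e_k$ grows like $\log K$ if $d=2$, and like $K^{1-2/d}$ if $d\ge3$. The same holds for the barycentric variant.*

Some anisotropy is needed here. For $k\ge2$, the direction $u_k$ is orthogonal to both fields $T_\pm-\mathrm{id}$, because these are multiples of $u_1$. In the barycentric variant with $\tau\le1/2$, equation (3) and Proposition 1 then give $e_k=0$.

For the data of Theorem 4, the same two facts give $G_{\nu_\pm}(su_k)\le Cs^2$. The mean squared projection time onto the $k$-th component is therefore also at least of order $k^{-2/d}$, and is not summable either.

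### 5.2 Orthogonal geodesics that duplicate the first component

The constant in Theorem 3 depends on the crossing point. It can blow up along the first component of a fixed, concentrated dataset.

**Theorem 5.** *Let $\varepsilon\in(0,1)$ and $d\ge2$.*

*(a) There are two distinct centered Gaussians, with diagonal covariances within $\varepsilon$ of $I$ in operator norm, that have the following property. For every $K$, there are $K$ smooth geodesics through a common non-degenerate point of the first component, orthogonal to it and to one another, each of cost at most $\varepsilon V_0$.*

*(b) If $d$ is a power of two, there are two distinct centered Gaussians with positive definite diagonal covariances, no longer close to $I$, for which the same holds with $K=d^2/4$ Gaussian geodesics.*

In both cases, the optimal value of the second-component problem is at most $\varepsilon V_0$. Since costs are nonnegative, the $K$ geodesics solve the successive GPCA problems to within $\varepsilon V_0$. We do not claim that they are exact minimizers. Their crossing point is close to a degenerate end of the first component, so an algorithm that clips this component sees them only if its clipping margin is small enough.

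Vesseron et al. (2026, Section 5.1) state that, for $2\times2$ covariances with common eigenvectors, GPCA reduces to linear PCA of the standard deviations. For two data points, the second component of that linear PCA has cost $V_0$. Part (b) with $d=2$ thus shows that the statement can fail for the second component when the clipping margin is small.

## 6 Discussion

In our examples the first component fits the data exactly, so the later components describe no further variation in the data. They arise from the defect $R_\nu$. A positive $e_k$, or a power-law decay of the $e_k$, is therefore not by itself evidence of further modes of variation. Better optimization does not help, since Theorems 1 and 4 concern global minimizers. One can detect the effect by comparing $e_k$ with the linearized quantity $\frac1n\sum_i\langle u_k,T_i-\mathrm{id}\rangle^2$, which vanishes for $k\ge2$ in all our examples.

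Two questions remain open. We do not know where divergence begins between the condition $\beta-\alpha<1$ of Proposition 1 and condition (6). Also, Theorems 2 and 3 assume regularity of the crossing measure, and we have established it only for the pairs (4).

## A Proofs of the background results

### A.1 A formula for the defect

Let $X\sim\mu$ and $S=X+v(X)$. By the gluing lemma, every coupling of the law of $S$ with $\nu$ can be realized as $(S,T(X'))$ with $X'\sim\mu$. Expanding the squares in (3) gives

$$R_\nu(v)=\max_{(X,X')}\,2\,\mathbb E\big[S\cdot(T(X')-T(X))\big],\tag{7}$$

where the maximum is over the couplings of $\mu$ with itself.

Let $D_\psi(z,x)=\psi(z)-\psi(x)-T(x)\cdot(z-x)\ge0$. The function $x\cdot T(x)-\psi(x)$ is $\mu$-integrable, and it has the same mean at $X$ and at $X'$. Hence, for any square-integrable random vector $S$ with $\psi(S)$ finite,

$$\mathbb E\big[S\cdot(T(X')-T(X))\big]=\mathbb E\big[D_\psi(S,X)-D_\psi(S,X')\big].\tag{8}$$

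**Proof of Proposition 1.** We have $2D_\psi(S,X)\le\beta|v(X)|^2$ and $2D_\psi(S,X')\ge\alpha|S-X'|^2$. Since $\mathrm{id}+v$ is an optimal map, $\mathbb E|S-X'|^2\ge\|v\|^2$. The first claim follows from (7) and (8).

If $\beta-\alpha<1$, then (3) gives $G_\nu(su)\le\langle u,\ell\rangle^2/(1-\beta+\alpha)$ for every direction $u$ and every $s\in I_u$. Bessel's inequality yields the second claim. ∎

### A.2 Proof of Lemma 1

**The first component.** A geodesic of cost zero contains $\nu_-$ and $\nu_+$, and hence the unique geodesic between them. Geodesics in the Wasserstein space of $\mathbb R^d$ do not branch (Ambrosio et al., 2008, Section 7.2). The maximal extension of this one is $(\mu_t)_{|t|\le1}$, and its a.c. points are those with $|t|<1$.

**The crossing point.** Let $\lambda^2=\operatorname{tr}P^2$, and let $Z=(Z^+,Z^-,Z^0)$ be a standard Gaussian vector, split into blocks as in (4). At $X=L_tZ$, the velocity of the first component is $(PZ^+,-PZ^-,0)$. Let $v\in\mathcal C_{\mu_t}$ be orthogonal to this field, and put $S=X+v(X)$. Then

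$$\mathbb E[S^+\cdot PZ^+]-\mathbb E[S^-\cdot PZ^-]=2t\lambda^2.\tag{9}$$

Each coordinate $S_a$ is nondecreasing in $Z_a$, so $\mathbb E[S_aZ_a]\ge0$. For $t\ge0$, equation (9) and the Cauchy–Schwarz inequality therefore give $(\mathbb E|S^+|^2)^{1/2}\ge2t\lambda$.

Under $\nu_-$, the first block has $L^2$ norm $(1-\tau)\lambda$. The law of $S$ is thus at distance at least $(2t-1+\tau)\lambda$ from $\nu_-$. If $t>(1+\tau)/2$, every geodesic crossing orthogonally at $\mu_t$ has cost greater than $2\tau^2\lambda^2=V_0$, whereas every geodesic through $\mu_0$ has cost at most $V_0$. The case $t<0$ is symmetric. We may therefore restrict to $|t|\le(1+\tau)/2$.

**Existence.** Take a minimizing sequence for the second component. It provides times $t_j$ and linearly dependent displacements $v_j^+,v_j^-\in\mathcal C_{\mu_{t_j}}$, one for each data point. We may assume that $t_j\to t$.

For either sign, set $S_j(z)=L_{t_j}z+v_j^\pm(L_{t_j}z)$. These maps are bounded in $L^2$ of the standard Gaussian measure, because the costs are bounded. Moreover, $L_{t_j}S_j$ is the gradient of a convex function on $\mathbb R^d$. Convex functions whose gradients are bounded in $L^2_{\mathrm{loc}}$ are locally uniformly Lipschitz. Along a subsequence, $S_j$ thus converges almost everywhere, and weakly in $L^2$, to a map $z\mapsto L_tz+v^\pm(L_tz)$ with $v^\pm\in\mathcal C_{\mu_t}$.

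Weak convergence preserves (9). It also preserves linear dependence, as one sees by passing to the limit in relations $a_jv_j^++b_jv_j^-=0$ with $a_j^2+b_j^2=1$. Almost everywhere convergence implies convergence in law, under which $W_2$ is lower semicontinuous. A direction spanning $v^+$ and $v^-$ is therefore a minimizer. If both limits vanish, any admissible direction at $\mu_t$ is a minimizer.

For later components, and for the barycentric variant, $t$ is fixed and the same argument applies to the finitely many linear constraints. It also covers Gaussian GPCA, since limits of linear maps are linear. ∎

## B Proofs for Gaussian distributions

Both lower bounds use an extreme-point argument that is classical in the theory of widths (see Pinkus, 1985).

**Lemma 2.** *(i) A subspace of $\mathbb R^N$ of codimension at most $k$ contains a point of $[-1,1]^N$ with at least $N-k$ coordinates equal to $\pm1$.*

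*(ii) A subspace of $\mathbb R^{m\times m}$ of codimension at most $k$ contains a matrix of operator norm at most $1$ with at least $m-\sqrt k$ singular values equal to $1$.*

*Proof.* Take an extreme point of the intersection of the subspace with the unit ball of the relevant norm. In (i), suppose that $j$ coordinates lie in $(-1,1)$. Small perturbations of these coordinates stay in the cube. By extremality, no nonzero such perturbation lies in the subspace, so $j\le k$.

In (ii), suppose that $j$ singular values are less than $1$. The same argument, applied to the corresponding $j\times j$ block in the bases of singular vectors, gives $j^2\le k$. ∎

**Proof of Theorem 1.** By Lemma 1, $\mu=\mu_t$ with $|t|<1$, and by symmetry we may assume $t\ge0$. We have $V_0=8.1\,m$ and $V(\mu)\le18.1\,m\le3V_0$.

Let $x'\in\mathbb R^m$ be the first half of the second block of (4), and let $x''\in\mathbb R^m$ be the second half of the first block. Their standard deviations are

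$$(p_1,p_2)=(1-t,\ 2+2t)\ \text{ under }\mu,\qquad(q_1,q_2)=(1.9,\ 0.2)\ \text{ under }\nu_-.$$

Put

$$A=p_1q_1+p_2q_2=2.3-1.5t,\qquad\Delta=q_1p_2-q_2p_1=3.6+4t,\qquad N=p_1^2+p_2^2\le5(1+t)^2.$$

*A planar computation.* Apply $(a,b)\mapsto(a+sb,\,b+sa)$ to $\mathcal N(0,\operatorname{diag}(p_1^2,p_2^2))$. By the Bures–Wasserstein formula, the squared distance from the image to $\mathcal N(0,\operatorname{diag}(q_1^2,q_2^2))$ is

$$(1+s^2)N+q_1^2+q_2^2-2\left\|\begin{pmatrix}q_1p_1&sq_1p_2\\ sq_2p_1&q_2p_2\end{pmatrix}\right\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. For $|s|\le1$ the determinant is nonnegative, so the nuclear norm equals $\sqrt{A^2+s^2\Delta^2}$. The gain relative to $s=0$ is

$$g(s)=s^2\Delta^2\left(\frac2{\sqrt{A^2+s^2\Delta^2}+A}-\frac N{\Delta^2}\right).$$

If $|s|\Delta\le1$, the first fraction is at least $2/(\sqrt{6.29}+2.3)>0.415$, and the second is at most $5/3.6^2<0.386$. Hence

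$$g(s)\ge s^2\Delta^2/40\qquad\text{for }|s|\le1/\Delta.\tag{10}$$

*Choice of the direction.* For an $m\times m$ matrix $M$ of operator norm at most $1$, let $v_M$ be the field equal to $(Mx'',M^\top x')/\Delta$ on the coordinates $(x',x'')$ and to zero on the others. It is a symmetric linear map of norm at most $1/3.6$, so it belongs to $\mathcal C_\mu$. It is orthogonal to $u_1$ because $x'$ and $x''$ are independent and centered.

Orthogonality to $u_2,\dots,u_{k-1}$ imposes $k-2$ linear conditions on $M$. By Lemma 2(ii), they can be met by a matrix with at least $m-\sqrt{k-2}$ singular values $\sigma_j$ equal to $1$.

Separate orthogonal transformations of $x'$ and $x''$ preserve $\mu$ and $\nu_-$, so we may compute the gain with $M$ diagonal. Since $W_2^2$ is additive over product measures, (10) gives

$$G_{\nu_-}(v_M)=\sum_{j=1}^mg(\sigma_j/\Delta)\ge\frac{m-\sqrt{k-2}}{40}.$$

Therefore $e_k\ge(m-\sqrt{k-2})/80$, which is the stated bound. The last claim follows from $\sum_{j=0}^{m^2-1}(1-\sqrt j/m)\ge m^2/3$. ∎

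## C Proofs for a.c. probability measures

### C.1 Proof of Theorem 2

Write $\nu=\nu_i$, $\psi=\psi_i$ and $H=\nabla^2\psi(x_0)$. Choose orthonormal coordinates in which $H$ is diagonal, with first two entries $\beta$ and $\alpha$.

**Step 1: a model ripple.** For $\theta>0$, define the antisymmetric matrix $\Omega$ by $\Omega\xi=\theta(\xi_2,-\xi_1,0,\dots,0)$, and set

$$\mathsf q(\xi)=\xi\cdot H\xi-(\xi-\Omega\xi)\cdot H(\xi-\Omega\xi)-|\xi|^2.$$

On the plane of the first two coordinates,

$$\mathsf q(\xi)=2\theta(\beta-\alpha)\xi_1\xi_2-(1+\theta^2\alpha)\xi_1^2-(1+\theta^2\beta)\xi_2^2.$$

This form takes a positive value if

$$(\beta-\alpha)^2>\theta^{-2}+\alpha+\beta+\theta^2\alpha\beta.$$

The infimum of the right side over $\theta$ is $(\sqrt\alpha+\sqrt\beta)^2$. By (6), we can thus fix $\theta$ and $\xi$ with $\mathsf q(\xi)>0$.

Take a nonzero $\chi\in C_c^\infty((0,1)^d)$ and let $f(x)=N^{-1}\chi(x)\sin(N\xi\cdot x)$. As $N\to\infty$, the integral $\int\mathsf q(\nabla f)\,dx$ tends to $\frac12\mathsf q(\xi)\int\chi^2$. We fix $N$ such that

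$$\kappa:=\int\mathsf q(\nabla f)\,dx>0.$$

**Step 2: many small copies.** Let $\delta>0$ be small and let $M\ge1$ be an integer. Divide $x_0+[0,\delta]^d$ into $M^d$ cubes $y_j+[0,h]^d$, where $h=\delta/M$. For $a\in[-1,1]^{M^d}$, set

$$F(x)=\delta h^2\sum_ja_j\,f\Big(\frac{x-y_j}h\Big),\qquad v=\nabla F.$$

All constants and all $o(1)$ terms below, taken as $\delta\to0$, are uniform in $M$ and $a$. On the $j$-th cube we have $|v|\le C\delta h|a_j|$ and $|\nabla^2F|\le C\delta$. For small $\delta$, the field $v$ thus belongs to $\mathcal C_\mu$, and $\mathrm{id}+v$ is a diffeomorphism.

**Step 3: a competing coupling.** The field

$$w=\rho^{-1}\Omega\nabla(\rho F)=\Omega v+F\,\Omega\nabla\log\rho$$

is $C^1$ and supported in the interiors of the cubes. It satisfies $\operatorname{div}(\rho w)=0$ because $\Omega$ is antisymmetric. Its time-one flow $\sigma$ therefore preserves $\mu$, preserves each cube, and is the identity outside the cubes.

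On the $j$-th cube, $|w|\le C\delta h|a_j|$, $|\nabla w|\le C\delta$ and $|w-\Omega v|\le C\delta h^2|a_j|$. Since $h\le\delta$, it follows that

$$|\sigma(x)-x-\Omega v(x)|\le C\delta^2h|a_j|.$$

As $z,x\to x_0$, we have $2D_\psi(z,x)=(z-x)\cdot H(z-x)+o(|z-x|^2)$. Hence, on the $j$-th cube,

$$2D_\psi(x+v,x)-2D_\psi(x+v,\sigma(x))-|v|^2=\mathsf q(v)+o(1)\,\delta^2h^2a_j^2.$$

We take $X'=\sigma(X)$ in (7) and (8), and use $\rho=\rho(x_0)+o(1)$ on the cubes. This gives

$$R_\nu(v)-\|v\|^2\ge\big(\rho(x_0)\kappa+o(1)\big)\,\delta^2h^{d+2}\sum_ja_j^2.$$

We now fix $\delta$ so that the factor in parentheses is at least $\rho(x_0)\kappa/2$.

**Step 4: orthogonality.** Take $M=\lceil(2k)^{1/d}\rceil$. The conditions $v\perp u_1,\dots,u_k$ are linear in $a$. By Lemma 2(i), they can be met with $\sum_ja_j^2\ge M^d-k\ge M^d/2$. Replacing $a$ by $-a$ if necessary, we also have $\langle v,\ell\rangle\ge0$. Then (3) yields

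$$G_\nu(v)\ge\tfrac14\rho(x_0)\,\kappa\,\delta^{d+4}M^{-2}.$$

The direction $u=v/\|v\|$ satisfies $\mathcal E_\mu(u)\ge G_\nu(v)/n\ge ck^{-2/d}$. ∎

### C.2 Proof of Theorem 3

Assume (H), and fix one data point $\nu$ with Monge map $T=\nabla\psi$. Since $\mu$ has full support, all convex potentials below are finite on $\mathbb R^d$. We say that a nonnegative quadratic form $Q$ on $L^2(\mu;\mathbb R^d)$ has *trace at most $b$* if $\sum_jQ(u_j)\le b$ for every orthonormal family.

The first lemma adapts the usual argument for $L^\infty$ bounds on optimal displacements (see Bouchitté et al., 2007), so that it uses only finitely many test fields.

**Lemma 3.** *Suppose that $\rho\ge c_0\rho(x)$ on $B(x,h)$. There is a nonnegative quadratic form $Q_{x,h}$ of trace at most $2d$ such that*

$$\rho(x)\,\mathbf 1\{|v(x)|>h\}\le C(d,c_0)\,h^{-d-2}\,Q_{x,h}(v)$$

*for every $v=\nabla\Phi-\mathrm{id}\in\mathcal C_\mu$ with $\Phi$ convex and differentiable at $x$.*

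*Proof.* For each of the $2d$ signed coordinate vectors $\zeta$, let $B_\zeta$ be the ball with center $x+h\zeta/(8\sqrt d)$ and radius $h/(16d)$. Define

$$\phi_\zeta(y)=\frac{y-x}{\rho(y)}\,\mathbf 1_{B_\zeta}(y),\qquad Q_{x,h}(v)=\sum_\zeta\frac{\langle v,\phi_\zeta\rangle^2}{\|\phi_\zeta\|^2}.$$

The trace bound is Bessel's inequality. Moreover, $\|\phi_\zeta\|^2\le Ch^{d+2}/\rho(x)$.

Suppose that $|v(x)|>h$, and choose $\zeta$ with $v(x)\cdot\zeta\ge|v(x)|/\sqrt d$. For $y\in B_\zeta$, we have $v(x)\cdot(y-x)\ge h^2/(16d)$ and $|y-x|\le3h/(16\sqrt d)$. The monotonicity of $\nabla\Phi$ gives, for almost every such $y$,

$$v(y)\cdot(y-x)\ge v(x)\cdot(y-x)-|y-x|^2\ge\frac{7h^2}{256\,d}.$$

Thus $\langle v,\phi_\zeta\rangle\ge ch^{d+2}$, and $Q_{x,h}(v)\ge c\,\rho(x)h^{d+2}$. ∎

The second lemma replaces a Lipschitz bound on $T$ by a bound on average.

**Lemma 4.** *Let $\omega_h(x)=\sup_{|z|\le h}D_\psi(x+z,x)$. For $0<h\le1\le L$,*

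$$\int_{|x|\le L}\omega_h(x)\,dx\le Ch^2L^{d-1+p}.$$

*Proof.* Let $z_1,\dots,z_d$ be the coordinate vectors multiplied by $\sqrt d\,h$. The ball of radius $h$ lies in the convex hull of the points $\pm z_a$. Since $D_\psi(\cdot,x)$ is convex and nonnegative,

$$\omega_h(x)\le\sum_{a=1}^d\big[\psi(x+z_a)+\psi(x-z_a)-2\psi(x)\big].$$

Let $x\in[-L,L]^d$, and integrate the $a$-th term over $x_a\in[-L,L]$. Only two boundary contributions remain. Each is the integral, over an interval of length $\sqrt d\,h$, of an increment of $\psi$ with step $\sqrt d\,h$. By (H), their sum is at most $Ch^2L^p$. Integrating over the other coordinates concludes the proof. ∎

**Lemma 5.** *For each $r\in(0,1]$, there is a nonnegative quadratic form $Q_r$ of trace at most $Cr^{-d}$ such that*

$$R_\nu(v)\le Cr^2+\tfrac12\|v\|^2+Q_r(v)\qquad\text{for all }v\in\mathcal C_\mu.$$

*The constant $C$ does not depend on $r$ or $v$.*

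*Proof.* **Scales.** Put $q=d+(d+2)p$. For $j\ge0$, let $h_j=2^jr$ and $B_j=\{|x|\le2^{j/q}\}$, and let $B_{-1}=\emptyset$. Let $J\ge0$ be the largest integer with $h_J\le r^{p/q}$. We record three facts.

1. The radius of $B_J$ is at most $r^{-1/q}$, so $|\nabla\log\rho|\le C/h_J$ within distance $1$ of $B_J$. Lemma 3 therefore applies, with a fixed $c_0$, to all $x\in B_J$ and $h\le h_J$.
2. The radius of $B_J$ is at least a constant times a fixed negative power of $r$. The decay of $\rho$ gives $\mu(B_J^c)\le Cr^3$.
3. By Lemma 4, $\int_{B_j}\omega_h\,dx\le Ch^22^j$ for $h\le1$.

Let $U=\{x\in B_J:|v(x)|\le h_J\}$. Take a maximizing coupling in (7), and put $Y=T(X')-T(X)$. We split $X+v(X)$ into $X+(\mathbf 1_Uv)(X)$ and $(\mathbf 1_{U^c}v)(X)$. Applying (8) to the first part and Young's inequality to the second, we obtain

$$R_\nu(v)\le2\int_UD_\psi(x+v(x),x)\,d\mu+\tfrac12\|v\|^2+2\,\mathbb E\big[\mathbf 1_{U^c}(X)|Y|^2\big].\tag{11}$$

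**The integral over $U$.** For $x\in U\cap(B_l\setminus B_{l-1})$, locating $|v(x)|$ among the scales $h_j$ gives

$$D_\psi(x+v(x),x)\le\omega_{h_l}(x)+\sum_{j=l}^{J-1}\omega_{h_{j+1}}(x)\,\mathbf 1\{|v(x)|>h_j\}.$$

By fact 3 and the rapid decay of $\rho$, the first terms contribute at most

$$Cr^2\sum_{l\ge0}8^l\sup_{B_l\setminus B_{l-1}}\rho\le C'r^2.$$

By Lemma 3, the other terms contribute at most

$$Q'(v)=C\sum_{j=0}^{J-1}h_j^{-d-2}\int_{B_j}\omega_{h_{j+1}}(x)\,Q_{x,h_j}(v)\,dx.$$

By fact 3, this form has trace at most $C\sum_jh_j^{-d}2^j$. Since $d\ge2$, this is at most $C'r^{-d}$.

**The remainder.** We have $|Y|^2\le r^{-1}+r^2|Y|^6$. By (H), $\mathbb E|Y|^6$ is bounded independently of the coupling. Fact 2 and Lemma 3 then give

$$\mathbb E\big[\mathbf 1_{U^c}(X)|Y|^2\big]\le r^{-1}\mu(U^c)+Cr^2\le C'r^2+Q''(v),$$

where

$$Q''(v)=Cr^{-1}h_J^{-d-2}\int_{B_J}Q_{x,h_J}(v)\,dx.$$

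Since $h_J>r^{p/q}/2$, the trace of $Q''$ is at most $Cr^{-1-(d+2)p/q-d/q}=Cr^{-2}\le Cr^{-d}$. The lemma follows from (11) with $Q_r=2Q'+2Q''$. ∎

**Proof of Theorem 3.** Let $\ell_i=T_i-\mathrm{id}$, and let $Q$ be the sum over the data of the forms given by Lemma 5. Its trace is at most $C_1r^{-d}$. For $k<12C_1$, the bound $\mathcal E_\mu\le V(\mu)$ suffices. Otherwise, take $r=(12C_1/k)^{1/d}$.

Then $\sum_jQ(u_j)\le k/12$, so at most $k/3$ indices have $Q(u_j)>1/4$. By Bessel's inequality, at most $k/3$ indices have $\frac1n\sum_i\langle u_j,\ell_i\rangle^2>3V(\mu)/k$. Choose $j$ in neither set. For $s\in I_{u_j}$, equation (3) and Lemma 5 give

$$G_{\nu_i}(su_j)\le Cr^2+2s\langle u_j,\ell_i\rangle-\tfrac14s^2\le Cr^2+4\langle u_j,\ell_i\rangle^2.$$

Therefore $\mathcal E_\mu(u_j)\le Cr^2+12V(\mu)/k\le C'k^{-2/d}$. ∎

## D Proofs for the examples

### D.1 Proof of Theorem 4

The data are those of (4) with $P=(1)$. By Lemma 1, the components exist and cross at a non-degenerate Gaussian $\mu_t$. By symmetry we may assume $t\ge0$.

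The Monge map from $\mu_t$ to $\nu_-$ is the linear map $L_{-\tau}L_t^{-1}$. Two of its eigenvalues are

$$\alpha=\frac{1-\tau}{1+t}\le1-\tau,\qquad\beta=\frac{1+\tau}{1-t}\ge1+\tau.$$

Since $\tau>\sqrt3/2$, we get $(\sqrt\beta-\sqrt\alpha)^2\ge2-2\sqrt{1-\tau^2}>1$. Theorem 2, applied to $u_1,\dots,u_{k-1}$, gives the lower bound.

Assumption (H) holds because $\mu_t$ is Gaussian and both Monge maps are linear. Since $e_k=\min_{2\le j\le k}e_j$, Theorem 3 applied to $u_2,\dots,u_k$ gives the upper bound. ∎

### D.2 Proof of Theorem 5

**The data.** Write points of $\mathbb R^d$ as $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, and let $(Z,Z')$ be a standard Gaussian vector. For parameters $a,\eta>0$, let $\pi_t$ be the law of

$$X_t=\big((a+\eta t)Z,\ tZ'\big),\qquad t\ge0.$$

The data are $\pi_{t_1}$ and $\pi_{t_2}$, with $t_1=1$ and $t_2=1+\varepsilon/3$. Their variance satisfies $V_0\ge d_2\varepsilon^2/36$. Their first component is $(\pi_t)_{t\ge0}$, whose velocity at $t>0$ is the field $w_t(x,y)=\big(\eta x/(a+\eta t),\ y/t\big)$.

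**A common construction.** Suppose that $f_1,\dots,f_K$ are smooth functions with the following properties.

- Each $f_j$ is odd in $y$, has a bounded Hessian, and satisfies $\nabla_x^2f_j\succeq-\frac18I$.
- The maps $g_j=\nabla_yf_j(\cdot,0)$ satisfy $\mathbb E[g_j(aZ)\cdot g_l(aZ)]=d_2\delta_{jl}$.

Fix $\Lambda$ so large that $\nabla^2f_j+\operatorname{diag}(0,\Lambda I)\succeq-\frac14I$ everywhere, for every $j$. Define

$$b_t(x,y)=\Lambda\Big(-\frac{t\,d_2}{\eta(a+\eta t)d_1}\,x,\ \ y\Big).$$

In $L^2(\pi_t)$, we have $b_t\perp w_t$, and $\|b_t\|\to0$ as $t\to0$. Each $\nabla f_j$ is orthogonal to $b_t$ and to $w_t$, by parity in $y$.

Since $\nabla f_j$ is Lipschitz, $\nabla f_j(X_t)$ converges to $(0,g_j(aZ))$ in $L^2$ as $t\to0$. The Gram matrix $\Gamma_t$ of the fields $\nabla f_j$ therefore tends to $d_2I$. For small $t>0$, set

$$A_t=\big(d_2I-\|b_t\|^2\,\mathbf 1\mathbf 1^\top\big)^{1/2}\,\Gamma_t^{-1/2},\qquad v_j=b_t+\sum_l(A_t)_{jl}\nabla f_l.$$

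These are smooth gradient fields orthogonal to $w_t$. Their Gram matrix is $\|b_t\|^2\mathbf 1\mathbf 1^\top+A_t\Gamma_tA_t^\top=d_2I$, so they are mutually orthogonal.

As $t\to0$, we have $A_t\to I$, and the Jacobian of $v_j$ converges uniformly to $\nabla^2f_j+\operatorname{diag}(0,\Lambda I)$. For small $t$, this Jacobian is bounded and $\succeq-\frac13I$. Hence $s\mapsto(\mathrm{id}+sv_j)_\#\pi_t$ is a smooth geodesic on a neighborhood of $[0,2]$. Its point at $s=t_i$ converges in $W_2$, as $t\to0$, to the law $\pi_{ij}$ of $(aZ,\ t_i\,g_j(aZ))$. It thus suffices to choose the $f_j$ so that

$$W_2^2(\pi_{ij},\pi_{t_i})<d_2\,\varepsilon^3/36\qquad\text{for all }i,j.\tag{12}$$

**Part (a).** Take $d_2=1$ and $a=1$, and choose $\eta$ with $(4+2\sqrt d)^2\eta^2<\varepsilon^3/36$. The data do not depend on $K$, and their covariances are within $\varepsilon$ of $I$.

By approximating the Gaussian quantile function in $L^2(0,1)$, we obtain a smooth $1$-periodic function $g$, with mean $0$ and mean square $1$, whose law under the uniform measure is within $\eta$ of $\mathcal N(0,1)$ in $W_2$.

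Consider the functions $x\mapsto g(N^jx_1)$ for $1\le j\le K$. By the Riemann–Lebesgue lemma, as $N\to\infty$, the fractional parts of $NZ_1,\dots,N^KZ_1$ converge in law, jointly with $Z$, to independent uniform variables that are independent of $Z$. In particular, the Gram matrix of these $K$ bounded functions tends to $I$.

Fix $N$ large and multiply the family by the inverse square root of its Gram matrix. We obtain orthonormal smooth functions $g_j$, bounded together with their derivatives, such that the law of $(Z,g_j(Z))$ is within $2\eta$ of $\mathcal N(0,I_d)$ in $W_2$.

For small $\delta>0$, the functions $f_j(x,y)=\delta\tanh(y/\delta)\,g_j(x)$ have the required properties. Since $1\le t_i\le2$, we have $W_2(\pi_{ij},\pi_{t_i})\le4\eta+2\eta\sqrt d$, which gives (12).

**Part (b).** Take $d_1=d_2=m=d/2$ and $a=\eta$, with $10\eta^2<\varepsilon^3/36$. Since $m$ is a power of two, the tensor products of

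$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}$$

provide $m^2$ orthogonal $m\times m$ matrices $O_j$ with $\operatorname{tr}(O_j^\top O_l)=m\delta_{jl}$. When $m=1$, we take $O_1=1$.

The functions $f_j(x,y)=y\cdot O_jx/a$ have the required properties. The fields $v_j$ are then linear, so the geodesics are Gaussian. Finally, we couple $(\eta Z,\ t_iO_jZ)$ with $(\eta(1+t_i)Z'',\ t_iO_jZ)$, where $Z''$ is an independent copy of $Z$. This gives $W_2^2(\pi_{ij},\pi_{t_i})\le10\,m\eta^2$, which implies (12). ∎
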